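# Two Local Steps Reveal Every Client: The Exact Identifiability Threshold of Securely Aggregated Federated Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the global models produced by FedAvg under secure aggregation identify the clients' datasets. We study logistic regression ($K=1$) and two-layer tanh networks with $K$ trained hidden units, with full-batch local steps and weight decay. For almost every initialization and dataset of $n$ examples, $T$ honest rounds determine all the examples once $KT\ge n+1$. This fails whenever $KT\le n$. With two or more local steps, the same rounds also determine which examples share a client, whatever the number of clients. With one local step, they carry no such information. For logistic regression, we also give a polynomial-time, noise-tolerant attack for a server that chooses the broadcast model.

## 1 INTRODUCTION

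Federated averaging (FedAvg; McMahan et al., 2017) is commonly combined with secure aggregation (Bonawitz et al., 2017), so that the server sees only the average of the clients' updates. This combination is credited with two protections (Pasquini et al., 2022). Averaging many gradients should hide individual examples, and mixing many clients should hide the origin of anything that does leak.

Most attacks on the second protection send different models to different clients, insert fake clients, or exploit changes in participation. The exception we know of (Marchand et al., 2023) relies on discrete data and has no guarantee of complete recovery. This leaves a basic question open. *If the protocol is run honestly, on continuous data, with every client present in every round, do the global models determine the local datasets? If so, after how many rounds?*

Counting equations suggests a threshold (Qian et al., 2020), but does not prove one. The equations are transcendental and may have many solutions. They are evaluated along a trajectory that itself depends on the unknown data. The assignment of examples to clients is also a discrete unknown, which counting ignores. We answer the question for logistic regression and for two-layer networks. Our contributions are the following.

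- We prove that $T$ rounds determine $n$ generic examples **if and only if $KT\ge n+1$**, in every dimension. Logistic regression thus needs exactly $n+1$ rounds. For a network of width $n+1$, one aggregated update is enough.
- We prove that, with **two or more local steps**, the same rounds determine each client's dataset. The observer need not know the number of clients or their sizes, and the threshold does not depend on them.
- For logistic regression, we give a **polynomial-time attack** that recovers the feature vectors and their grouping into clients from perturbed aggregates. It sends the same model to all clients, so model consistency checks do not detect it.

**Notation.** We write $[n]=\{1,\dots,n\}$, $e_1$ for the first basis vector, $D\psi$ for the Jacobian of $\psi$, and $\wedge$ for the exterior product. Norms are Euclidean or Frobenius. "Almost every" refers to Lebesgue measure, and $\operatorname{trdeg}$ is the transcendence degree over $\mathbb R$.

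## 2 PRELIMINARIES

**Federated Averaging.** A labelled example $(x,y)\in\mathbb R^d\times\{\pm1\}$ enters our losses only through $z=yx$, which we also call an example. If one feature has a known sign, $z$ determines $(x,y)$.

A *federation* consists of a matrix $Z=(z_1,\dots,z_n)\in\mathbb R^{d\times n}$ and a partition $\mathcal I=\{I_1,\dots,I_N\}$ of $[n]$ into clients. We write $I(i)$ for the block containing $i$. Two federations are *equivalent* if a permutation of $[n]$ maps one to the other. For $W\in\mathbb R^{d\times K}$, the objective of client $c$ is
$$f_c(W)=\frac1{|I_c|}\sum_{i\in I_c}\ell(W^\top z_i)+\frac\lambda2\|W\|^2 .$$

> **Algorithm 1: FedAvg with secure aggregation.** For $t=0,\dots,T-1$:
> 1. Each client $c$ sets $W_{c,t}^0=W_t$.
> 2. For $h=0,\dots,H-1$, it computes $W_{c,t}^{h+1}=W_{c,t}^h-\gamma\nabla f_c(W_{c,t}^h)$.
> 3. Only $W_{t+1}=\sum_c\frac{|I_c|}{n}W_{c,t}^H$ is revealed.

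The observer sees the *transcript* $(W_0,\dots,W_T)$ and knows $\ell,n,\gamma,\lambda,H$. Equivalent federations have the same transcript, so recovery up to equivalence is the most one can ask for.

Set $a=1-\gamma\lambda$ and $\psi=-\nabla\ell$. We index steps by $\tau=tH+h$ and define the *margins* $u_{i,\tau}=(W_{c,t}^h)^\top z_i\in\mathbb R^K$ for $i\in I_c$. Then
$$W_{t+1}=a^HW_t+\frac\gamma n\sum_{h=0}^{H-1}a^{H-1-h}\sum_{i=1}^nz_i\,\psi(u_{i,tH+h})^\top,\tag{1}$$
$$u_{i,\tau+1}=\bar u_{i,\tau}+\sum_{l=1}^n\beta^\tau_{il}\langle z_i,z_l\rangle\,\psi(u_{l,\tau}).\tag{2}$$
Here $\bar u_{i,\tau}$ is a polynomial in $Z$, $W_0$ and the $\psi(u_{l,\tau'})$ with $\tau'<\tau$. If $\tau$ ends a round, then $\beta^\tau_{il}=\gamma/n$. Otherwise $\bar u_{i,\tau}=au_{i,\tau}$ and $\beta^\tau_{il}=\gamma\mathbf 1\{l\in I(i)\}/|I(i)|$. In both cases $\beta^\tau_{ii}>0$.

**Assumptions.**

**A1 (Model).** One of the following holds.

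(a) *Logistic regression:* $K=1$ and $\ell(u)=\log(1+e^{-u})$, so that $\psi(u)=1/(1+e^u)$.

(b) *Two-layer network:* $K\ge2$ and $\ell(u)=\frac12\big(1-\sum_kb_k\phi(u_k)\big)^2$, with $\phi(x)=\tanh(x/2)$ and fixed output weights $b_k\neq0$. Then $\psi_k(u)=\big(1-\sum_lb_l\phi(u_l)\big)b_k\phi'(u_k)$.

Since $\phi$ is odd, (b) is the usual squared loss with labels $\pm1$. The factor $1/2$ inside $\phi$ only rescales the data.

**A2 (Step Size).** We have $\gamma>0$, $\lambda>0$ and $\gamma\lambda H\le1/2$. In particular, $1/2\le a^H<1$.

## 3 RELATED WORK

**Attacks on Secure Aggregation.** Individual contributions can be isolated through inconsistent models (Pasquini et al., 2022), fake clients (Boenisch et al., 2023), or varying participation (Lam et al., 2021; So et al., 2023). Zhang et al. (2026) study client-level attribution from aggregates over subsets of clients. None of these tools is available in our setting. On the positive side, Elkordy et al. (2023) bound the mutual information leaked by one-step federated SGD.

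The closest work is that of Marchand et al. (2023), who showed that local steps can let an honest server group examples by client. Their attack uses a discrete prior on the data and ReLU units that few examples activate. We prove complete identifiability without such a prior, and find the exact number of rounds.

**Gradient Inversion.** Optimization-based attacks reconstruct examples from gradients (Zhu et al., 2019) and from FedAvg updates (Dimitrov et al., 2022). Qian et al. (2020) argue, by counting equations, that the required width is about the batch size. Wang et al. (2023) prove efficient recovery of linearly independent examples from one gradient, with an error that vanishes as the width grows. Our threshold is exact, allows $n\gg d$, and covers several rounds and local steps.

**Identifiability.** Sontag (2002) shows that $2r+1$ generic experiments suffice to distinguish analytic systems with $r$ parameters. This does not apply to a training run, where only $W_0$ is free. We rely instead on the theorem of Ax (1971), together with the submodularity argument used in the model theory of exponential fields (Zilber, 2005; Kirby, 2010). Matching complex poles to identify a network is an idea of Fefferman (1994). The first phase of our active attack scans for gradient jumps, as in Milli et al. (2019).

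## 4 PASSIVE OBSERVER

In this section, all parties follow Algorithm 1. Table 1 collects the results.

| Regime | Examples | Grouping into clients |
|---|---|---|
| $KT<n$ (Prop. 1) | A continuum of solutions | |
| $KT=n$ (Prop. 1) | Not unique on an open set | |
| $KT\ge n+1$, $H=1$ (Thm. 1) | Determined | No information |
| $KT\ge n+1$, $H\ge2$ (Thm. 2) | Determined | Determined |

*Table 1: What the transcript of $T$ rounds reveals about a generic federation.*

**Theorem 1 (Recovery of the Examples).** *Assume A1 and A2. Let $d,H\ge1$ and $KT\ge n+1$, and fix a partition $\mathcal I$. For almost every $(Z,W_0)$, every federation $(Z',\mathcal I')$ of $n$ examples with the same transcript as $(Z,\mathcal I)$ has $Z'=Z$ up to the order of the columns.*

The competing federation is arbitrary: it need not be generic or close to the true one. When $H=1$, equation (1) does not involve $\mathcal I$, so the grouping is perfectly hidden. One more local step removes this protection.

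**Theorem 2 (Recovery of the Clients).** *In the setting of Theorem 1, let $H\ge2$. For almost every $(Z,W_0)$, every federation of $n$ examples with the same transcript as $(Z,\mathcal I)$ is equivalent to $(Z,\mathcal I)$.*

Both theorems are proved in Appendix B. They hold with probability one whenever $(Z,W_0)$ has a density. An observer who knows one example of a given client can then attribute that client's entire dataset to it.

The proof first shows that shifting the margins by constants changes the transcript in a way that no small change of the data can imitate. Ax's theorem turns this local fact into a global one: two explanations of the same transcript must have margins that are rational linear combinations of each other, up to constants. Comparing poles then matches the examples one by one.

The threshold cannot be lowered.

**Proposition 1 (Sharpness).** *Assume A1 and A2, fix $\mathcal I$, and let $KT\le n$. On a nonempty open set of $(Z,W_0)$, a different set of examples produces the same transcript. If $KT<n$, then for almost every $(Z,W_0)$, a continuum of different datasets does so.*

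The proof is in Appendix A.2. Above the threshold, the observer needs neither the start of training nor exact values.

**Corollary 1 (Late and Inexact Observations).** *In the setting of Theorem 2, the following hold for almost every $(Z,W_0)$.*

*(a) Any $T+1$ consecutive global models of a longer run determine the federation up to equivalence.*

*(b) For every $B>0$ there are $C,\eta_0>0$ with the following property. If $\|Z'\|\le B$ and the transcript of $(Z',\mathcal I')$ from $W_0$ is within $\eta\le\eta_0$ of the true one, then, after relabelling, $\mathcal I'=\mathcal I$ and $\|Z'-Z\|\le C\eta$.*

We prove this in Appendix B.3. The constants depend on the instance and may be very large.

## 5 ACTIVE SERVER

We now let the server choose the model it broadcasts. All clients still receive the same model and take part in every round. Polynomial bounds then hold under a quantitative form of genericity.

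**A3 (Separation).** We have $n\ge3$ and $\|z_i\|\le1$. For some known $\Delta\in(0,1]$, any three examples form a matrix whose third singular value is at least $\Delta$, and $|\langle z_i,z_j\rangle|\ge\Delta$ for $i\ne j$.

**Theorem 3 (Efficient Recovery).** *Assume A1(a), A2 and A3, with $\gamma\le1$ and $H\ge2$. Let $\epsilon\in(0,1)$. With probability at least $0.9$, a server using $O(n^3/\Delta^2)$ rounds recovers every example, up to sign, within distance $\epsilon$, and recovers the partition exactly. The expected running time and the norms of the broadcast models are polynomial in $n,d,H,1/\gamma,1/\Delta,1/\epsilon$. Each aggregate may carry an adversarial error of inverse-polynomial size.*

The proof is in Appendix C. To test whether $i$ and $j$ share a client, the server places $z_i$ on the decision boundary and moves $z_j$ across it. From the second local step on, the weight of $z_i$ in the aggregate reacts exactly when the two share a client.

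## 6 CONCLUSION

For the models studied here, secure aggregation stops hiding generic examples exactly when the transcript contains more new real numbers than the data. From that point on, a second local step also reveals how the examples are grouped, however many clients there are. The cryptographic protocol is not at fault, since the information lies in the averages it is designed to output.

Theorems 1 and 2 concern identifiability, and we do not know an efficient passive attack. Our proofs use full-batch steps, positive weight decay and fixed output weights. Removing these restrictions, and treating deeper networks, remain open.

# Supplementary Materials

Let $p=(n+K)d$, and let $G$ be the analytic map on $\mathbb R^p$ that sends $(Z,W_0)$ to the transcript. A nonzero analytic function on a connected open set vanishes only on a null set. Hence an analytic matrix that has full rank at one point has full rank almost everywhere.

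## A Local Analysis of the Transcript

### A.1 Rank of the Jacobian

**Lemma 1 (Properties of $\psi$).** *Under A1, $\psi$ is bounded and rational in $e^{u_1},\dots,e^{u_K}$, $\psi(0)\neq0$, and $\det D\psi\not\equiv0$. If $q\in\mathbb R^K$ and $D\psi(u)q$ does not depend on $u$, then $q=0$.*

*Proof.* In the first sentence, only the determinant for the network needs an argument. We have $\phi'(x)=2e^x/(1+e^x)^2$ and $\phi''=-\phi\phi'$. At $u=(x,\dots,x)$,
$$D\psi/\phi'(x)=-\Big(1-\phi(x)\sum_kb_k\Big)\phi(x)\operatorname{diag}(b)-\phi'(x)\,bb^\top .$$
At least one of the numbers $1\mp\sum_kb_k$ is nonzero. For that sign, this matrix has an invertible limit as $x\to\pm\infty$.

For the last claim, $x\mapsto\psi(xq)$ is affine and bounded, so the constant $D\psi(u)q$ is zero. Since $\det D\psi\not\equiv0$, we get $q=0$. ∎

Fix $s\in[1,1.4]^K$ such that the numbers $a^\tau s_k$, for $\tau<TH$ and $k\in[K]$, are distinct. Given $q=(q_\tau)_{\tau<TH}$ with $q_\tau\in\mathbb R^K$, define curves $P,S_q:\mathbb R\to\mathbb R^{KT}$ whose $t$-th blocks are
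$$P_t(\xi)=\sum_{\tau=tH}^{tH+H-1}a^{-\tau}\psi(a^\tau\xi s),\qquad S_{q,t}(\xi)=\sum_{\tau=tH}^{tH+H-1}a^{-\tau}D\psi(a^\tau\xi s)\,q_\tau .$$

**Lemma 2 (Limit Curves).** *Assume A1 and A2. (a) The values of $P$ span $\mathbb R^{KT}$. (b) If $KT\ge2$ and $P\wedge S_q\equiv0$, then $q=0$.*

*Proof.* (a) Let $\xi\to+\infty$ for logistic regression. For the network, let $\xi\to\pm\infty$ with the sign chosen in Lemma 1. Then $P_{t,k}(\xi)$ is asymptotic to a nonzero multiple of $\exp(-a^{tH+H-1}s_k|\xi|)$. These rates are distinct, so the coordinates of $P$ are linearly independent.

(b) *Logistic regression.* Here $T\ge2$. Let $\xi\to-\infty$. Each $P_t$ has a positive limit. If $q$ vanishes in round $t$, then $S_{q,t}\equiv0$. Otherwise $S_{q,t}$ is asymptotic to a nonzero multiple of $\exp(a^\tau s\xi)$, where $\tau$ is the last step of that round with $q_\tau\ne0$. Different rounds have different rates. Hence the ratios $S_{q,t}/P_t$ can all agree only if $q=0$.

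*Network.* Fix a step $\tau$ in round $t$ and two indices $k\neq l$. The identity $S_{q,t,k}/P_{t,k}=S_{q,t,l}/P_{t,l}$ extends meromorphically to complex $\xi$. Let $x=a^\tau s_k\xi-\mathrm i\pi$ tend to $0$.

The poles of $\phi$ are the odd multiples of $\mathrm i\pi$, and $\phi(\mathrm i\pi+x)=2/x+O(x)$. By A2 and the choice of $s$, every other argument of $\phi$ in round $t$ tends to $\mathrm i\pi$ times a number in $(0,3)\setminus\{1\}$. At such a point $\phi$ is regular and $\phi'\ne0$. So only step $\tau$ contributes poles.

As functions of $u_k$, the components $\psi_k$ and $\psi_l$ have poles of order exactly $3$ and $1$. Differentiating in the other variables does not raise these orders. Therefore
$$x\,S_{q,t,k}/P_{t,k}\to-3q_{\tau,k},\qquad x\,S_{q,t,l}/P_{t,l}\to-q_{\tau,k},$$
and so $q_{\tau,k}=0$. ∎

Given $q=(q_{i,\tau})$ with $q_{i,\tau}\in\mathbb R^K$, the *shifted run* is Algorithm 1 with each $\psi(u_{i,\tau})$ replaced by $\psi(u_{i,\tau}+\varepsilon q_{i,\tau})$. Let $G_q(Z,W_0,\varepsilon)$ be its transcript.

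**Lemma 3 (Shifts Are Not Tangent).** *Assume A1, A2 and $KT\ge n+1$. For every $q\ne0$, the Jacobian of $G_q$ at $\varepsilon=0$ has rank $p+1$ for almost every $(Z,W_0)$. In particular, $G$ is an immersion almost everywhere.*

*Proof.* Since $W_0$ is part of the transcript, it suffices to find one point where the derivative in $(Z,\varepsilon)$ is injective.

**Rescaling.** Put $z_i=\nu\zeta_i$, $W_0=e_1s^\top/\nu$ and $\xi_i=\langle\zeta_i,e_1\rangle$. The iterates multiplied by $\nu$ follow the same algorithm with data $\zeta_i$, with the same $a$, and with $\gamma\nu^2$ in front of the data term. The margins thus extend analytically to $\nu=0$, where $u_{i,\tau}=a^\tau\xi_is$. By (1),
$$Y_t:=\frac{n\,a^{1-(t+1)H}}{\gamma\nu}\big(W_{t+1}-a^HW_t\big)=\sum_i\zeta_i\sum_{\tau=tH}^{tH+H-1}a^{-\tau}\psi(u_{i,\tau}+\varepsilon q_{i,\tau})^\top .$$
For $\nu>0$, the matrix $Y=(Y_t)_t\in\mathbb R^{d\times KT}$ is an invertible affine function of $(W_1,\dots,W_T)$. Full rank of the Jacobian of $Y$ at $\nu=0$ persists for small $\nu>0$, so we may work at $\nu=0$.

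There, the first row of $Y$ depends only on $(\xi,\varepsilon)$. Row $j\ge2$ depends on these and, linearly, on $(\zeta_{ij})_i$. The Jacobian at $\varepsilon=0$ is therefore block triangular. With $A(\xi)=P(\xi)+\xi P'(\xi)$, its diagonal blocks are
$$\Big[A(\xi_1),\dots,A(\xi_n),\ \sum_i\xi_iS_{q_i}(\xi_i)\Big]\quad\text{and $d-1$ copies of}\quad\big[P(\xi_1),\dots,P(\xi_n)\big].\tag{3}$$

**Rank of the blocks.** The second block has rank $n$ for almost every $\xi$, by Lemma 2(a). Suppose the first never has rank $n+1$, so that the exterior product of its columns vanishes identically.

This product is a polynomial in $\xi_1,\dots,\xi_n$ whose coefficients are rational in the $\exp(a^\tau s_k\xi_i)$. Distinct functions $\xi^\alpha e^{\langle\mu,\xi\rangle}$ are linearly independent. After clearing denominators, each coefficient must therefore vanish. The coefficient of $\xi_i$ gives
$$P(\xi_1)\wedge\dots\wedge P(\xi_n)\wedge S_{q_i}(\xi_i)\equiv0 .$$
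If $P(\xi_i)$ and $S_{q_i}(\xi_i)$ were independent at some point, we could add $n-1$ further values of $P$ and keep independence, by Lemma 2(a) and $KT\ge n+1$. Hence $P\wedge S_{q_i}\equiv0$. Lemma 2(b) gives $q_i=0$ for all $i$, a contradiction. ∎

### A.2 Sharpness – Proof of Proposition 1

Let $KT\le n$. We use the rescaling above, without $\varepsilon$ and with $\zeta_n=0$. The coordinates of $A=(\xi P)'$ are linearly independent because those of $P$ are. Also $A(0)=P(0)\ne0$. So for almost every $\xi_1,\dots,\xi_{n-1}$, the matrices $[A(\xi_i)]_i$ and $[P(\xi_i)]_i$ in (3) both have rank $KT$.

Taking $\nu$ small gives a point $(Z^\circ,W_0^\circ)$ with $z_n^\circ=0$, at which $G$ is a submersion and every local iterate has a positive first row. The image under $G$ of $\{\|Z-Z^\circ\|<1\}$ thus contains an open neighborhood $O$ of $G(Z^\circ,W_0^\circ)$.

Now replace $z_n^\circ$ by $\rho e_1$ and let $\rho\to\infty$. Near any $W$ with a positive first row, $\rho\,\psi(\rho W^\top e_1)\to0$ uniformly. By induction on the steps, the transcript converges to $G(Z^\circ,W_0^\circ)$. So the open set $G^{-1}(O)\cap\{\|z_n\|>\|Z^\circ\|+1\}$ is nonempty. Each of its points shares its transcript with a dataset whose examples all have norm below $\|Z^\circ\|+1$. This proves the first claim.

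Finally, $G$ is a submersion almost everywhere. Its fibers are then locally manifolds of dimension $(n-KT)d$, which proves the second claim. ∎

## B Global Identifiability

### B.1 Independence of the Exponentials

Let $U\subset\mathbb R^p$ be open and connected, with coordinates $x$. Let $\mathcal M$ be the field of quotients of real-analytic functions on $U$. We use the following case of Ax (1971, Theorem 3).

**Theorem (Ax).** *If $v_1,\dots,v_m$ are analytic on $U$ and $\mathbb Q$-linearly independent modulo constants, then $\operatorname{trdeg}\mathbb R(v,e^v)\ge m+\operatorname{rank}(\partial v/\partial x)$.*

Append to $v$ a minimal set of coordinates that makes the Jacobian have rank $p$. The enlarged family is still independent modulo constants. Applying the theorem to it, and then discarding the exponentials of the appended coordinates, gives
$$\operatorname{trdeg}\mathbb R(x,v,e^v)\ge p+m.\tag{4}$$

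Take $x=(Z,W_0)$, and view all quantities of the run as elements of $\mathcal M$. We use two increasing families:

- $V_\tau$ is the $\mathbb Q$-vector space spanned by the real constants and the coordinates of the margins of steps before $\tau$.
- $F_\tau$ is the field generated over $\mathbb R$ by $Z$, $W_0$ and $\{e^v:v\in V_\tau\}$.

By (1) and (2), $V_{\tau+1}\subset F_\tau$, and $W_t$ has entries in $F_\tau$ whenever $tH\le\tau$.

**Lemma 4 (Independence).** *Assume A1 and A2.*

*(a) The $m=nKTH$ margin coordinates are $\mathbb Q$-linearly independent modulo constants. Their exponentials are algebraically independent over $\mathbb R(Z,W_0)$.*

*(b) Let $KT\ge n$. Over $\mathcal M$, the columns of the matrices $W_{t+1}-a^HW_t$, $t<T$, span the column space of $Z$. A vector in this space is determined by its inner products with the columns of $W_0,\dots,W_{T-1}$.*

*Proof.* (a) The margin coordinates of step $0$ are independent bilinear forms. Suppose those of steps up to $\tau$ are independent modulo constants. They are rational in $Z$, $W_0$ and their own exponentials, so by (4) these exponentials are algebraically independent over $\mathbb R(Z,W_0)$. Since $\det D\psi\not\equiv0$, the Jacobian criterion shows that
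$$\text{the $nK$ functions $\psi_k(u_{l,\tau})$ are algebraically independent over $F_\tau$.}\tag{5}$$

Now suppose $\sum_i\langle q_i,u_{i,\tau+1}\rangle\in V_{\tau+1}$ with $q_i\in\mathbb Q^K$. Since $V_{\tau+1}\subset F_\tau$, (2) and (5) give $\sum_i\beta^\tau_{il}\langle z_i,z_l\rangle q_i=0$ for every $l$. The polynomials $\langle z_i,z_l\rangle$, $i\in[n]$, are linearly independent and $\beta_{ll}^\tau>0$. Hence $q_l=0$, which completes the induction.

(b) Write (1) as $W_{t+1}-a^HW_t=ZC_t$ with $C_t\in\mathcal M^{n\times K}$. By (5), applied to the last step of each round, the entries of $Z,W_0,C_0,\dots,C_{T-1}$ are algebraically independent. A matrix that is polynomial in them thus has, over $\mathcal M$, the largest rank it attains for free real values of these entries. Since $KT\ge n$, both
$$Z[C_0,\dots,C_{T-1}]\quad\text{and}\quad Z^\top[W_0,ZC_0,\dots,ZC_{T-2}]$$
attain the rank $\min(n,d)$ of $Z$. The last bracket has the same column space as $[W_0,\dots,W_{T-1}]$, and both claims follow. ∎

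### B.2 Proof of Theorems 1 and 2

**Step 1: An analytic competitor.** Suppose one of the theorems fails on a set that is not null. There are finitely many partitions, so we may fix $\mathcal I'$. The triples $(Z,W_0,Z')$ that have equal transcripts and violate the conclusion form an analytic set with finitely many linear subspaces removed. Such a set is a countable union of analytic submanifolds (Bierstone and Milman, 1988).

By Sard's theorem, the projection to $(Z,W_0)$ is a submersion at some point of one of these submanifolds. This gives a connected open set $U$ and an analytic map $Z'(Z,W_0)$ on $U$ that has the same transcript and violates the conclusion at every point.

On $U$, the map $G$ factors through $(Z,W_0)\mapsto(Z',W_0)$. Since $G$ is an immersion almost everywhere, we can shrink $U$ so that the latter map is a diffeomorphism onto an open set. Lemma 4 then applies to the competitor too. We denote its objects by $u'_{j,\tau}$, $\beta'$, $V'_\tau$ and $F'_\tau$.

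**Step 2: The margins span the same space.** Write $V,V',F,F'$ for the spaces and fields with index $TH$. We show that $V=V'$.

Let $v_1,\dots,v_r$ be a basis of $V\cap V'$ modulo constants, and set
$$F_\cap=\mathbb R\big(W_0,\dots,W_T,\ v_1,\dots,v_r,\ e^{v_1},\dots,e^{v_r}\big)\subset F\cap F'.$$
Both $F$ and $F'$ have transcendence degree $p+m$. Applying (4) to a basis of $V+V'$ modulo constants gives
$$p+2m-r\le\operatorname{trdeg}(FF')\le2(p+m)-\operatorname{trdeg}F_\cap .$$
So $\operatorname{trdeg}F_\cap\le p+r$. Equivalently, the $\mathbb R$-derivations from $F_\cap$ to $\mathcal M$ form an $\mathcal M$-vector space of dimension at most $p+r$.

Identify a shift $q$ with the $\mathbb Q$-linear map $V\to\mathbb R$ that vanishes on constants and sends each margin coordinate to its shift. By Lemma 4(a), we can define, step by step, a derivation $\partial_q$ of $F$ that kills $\mathbb R(Z,W_0)$ and satisfies
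$$\partial_qe^v=e^v\big(\partial_qv+q(v)\big)\qquad(v\in V).$$
By the chain rule, $\partial_qW_t$ is the derivative of the shifted run at $\varepsilon=0$.

Suppose $r<m$. Choose $q^1,\dots,q^r$ dual to $v_1,\dots,v_r$, and choose $q^0\ne0$ vanishing on all the $v_j$. Consider an $\mathcal M$-linear combination $\partial$ of the $p$ partial derivatives and of $\partial_{q^0},\dots,\partial_{q^r}$ that vanishes on $F_\cap$.

The quantity $\partial e^{v_j}/e^{v_j}-\partial v_j$ is zero, and it equals the coefficient of $\partial_{q^j}$. So $\partial$ involves only the partial derivatives and $\partial_{q^0}$. It kills the transcript, so its coefficients are zero by Lemma 3. We have found $p+r+1$ independent derivations, a contradiction. Hence $r=m$ and $V=V'$.

**Step 3: Going back through the last round.** Let $(T-1)H\le\tau<TH$ and assume $V'_{\tau+1}=V_{\tau+1}$. We show that $Z'$ has entries in $F_\tau$ and that $V'_\tau=V_\tau$. By Step 2 and downward induction, both then hold throughout the last round.

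By Lemma 4(b), $Z$ and $Z'$ have the same column space. The inner products of $z'_j$ with the columns of $W_0,\dots,W_{T-1}$ are margins of steps at most $\tau$. They therefore lie in $V_{\tau+1}\subset F_\tau$. So $z'_j$ is the unique solution of a linear system over $F_\tau$, and its entries lie in $F_\tau$.

Next, fix one margin coordinate of step $\tau$ of the true run, and let $q(v)$ be its coefficient in $v\in V_{\tau+1}$. By Lemma 4(a), there is a derivation $\partial$ of $F_{\tau+1}$ that kills $F_\tau$ and satisfies $\partial e^v=q(v)e^v$. In particular, it kills $Z'$, $W_0$ and all margins of the competitor up to step $\tau$.

Suppose $q$ is nonzero on a margin coordinate of the competitor at some step $\sigma<\tau$, and take the first such $\sigma$. Then $\partial$ kills every $\bar u'_{j,\sigma}$. Applying $\partial$ to (2) gives, for every $j$,
$$0=\sum_l\beta'^{\,\sigma}_{jl}\langle z'_j,z'_l\rangle\,D\psi(u'_{l,\sigma})\,q(u'_{l,\sigma}).$$
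The summands involve disjoint groups of exponentials, which are algebraically independent over $\mathbb R(Z')$. So each summand is constant in its own group. The term $l=j$ and Lemma 1 give $q(u'_{j,\sigma})=0$ for every $j$, a contradiction.

Thus $V'_\tau\subset V_\tau$. Equality follows because both have the same dimension modulo constants.

**Step 4: Matching the examples.** Put $B_\tau=\sum_iz_i\psi(u_{i,\tau})^\top-\sum_jz'_j\psi(u'_{j,\tau})^\top$. The transcripts agree, so (1) gives
$$\sum_{\tau=(T-1)H}^{TH-1}a^{-\tau}B_\tau=0.\tag{6}$$
Start with $\tau=TH-1$. By Step 3, the earlier terms of (6) have entries in $F_\tau$, so $B_\tau$ does too. Moreover, the true and competing margins of step $\tau$ are two bases of $V_{\tau+1}/V_\tau$. Let $L$ be a common denominator of the change of basis.

Lemma 5 (Appendix D) now applies over $F_\tau$, with indeterminates $\exp(u_{i,\tau,k}/L)$. After relabelling, it gives signs $\epsilon_i$ such that
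$$z'_i=\epsilon_iz_i,\qquad u'_{i,\tau}=\epsilon_iu_{i,\tau}.$$
For the network, all signs are $+1$ and $B_\tau=0$. For logistic regression, $\psi(-u)=1-\psi(u)$ gives $B_\tau=\sum_{i:\epsilon_i=-1}z_i$.

In both cases $B_\tau$ has entries in $\mathbb R(Z)$, so the argument repeats at each earlier step of the round. The relabelling and signs stay the same, because the $\pm z_i$ are distinct. Equation (6) finally gives $\sum_{i:\epsilon_i=-1}z_i\equiv0$. The $z_i$ are independent coordinates, so no sign is negative.

Hence $Z'=Z$, and $u'_{i,\tau}=u_{i,\tau}$ throughout the last round. For Theorem 1, this contradicts Step 1.

**Step 5: Matching the clients.** Let $H\ge2$ and $\tau=TH-2$. Subtracting the two versions of (2) gives, for every $i$,
$$\sum_l\left(\frac{\mathbf 1\{l\in I(i)\}}{|I(i)|}-\frac{\mathbf 1\{l\in I'(i)\}}{|I'(i)|}\right)\langle z_i,z_l\rangle\,\psi(u_{l,\tau})=0 .$$
By (5), every bracket vanishes, so $\mathcal I'=\mathcal I$. This contradicts Step 1 and proves Theorem 2. ∎

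### B.3 Proof of Corollary 1

(a) The analytic map $(Z,W_0)\mapsto(Z,W_1)$ has an invertible Jacobian at $Z=0$, and hence almost everywhere. So preimages of null sets under this map and its iterates are null. Apply this to the exceptional set of Theorem 2.

(b) Take a point where the conclusion of Theorem 2 holds and $G$ is an immersion. Consider bounded federations whose transcripts converge to the true one. Any subsequence has a further subsequence with a constant partition and convergent data. Its limit has the true transcript, and is thus equivalent to $(Z,\mathcal I)$.

So for small $\eta_0$, after relabelling, $\mathcal I'=\mathcal I$ and $Z'$ lies in any prescribed neighborhood of $Z$. On a small enough neighborhood, an immersion has a Lipschitz inverse. ∎

## C Active Attack – Proof of Theorem 3

**Saturation.** Let $\Phi(w)$ be the aggregate returned when $w$ is broadcast, and let $\bar a=\sum_{h<H}a^h\in[1,H]$. By (1),
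$$\Gamma(w):=\frac{n\,(\Phi(w)-a^Hw)}{\gamma\bar a}=\sum_iz_i\rho_i(w),\qquad\rho_i(w)=\frac1{\bar a}\sum_{h<H}a^{H-1-h}\psi(u_{i,h}).$$
Fix $L\ge1$, to be chosen at the end. We allow errors of norm $\gamma e^{-L}$ in $\Phi$, and hence $ne^{-L}$ in $\Gamma$. Put $\delta=4ne^{-L}$.

Call example $l$ *saturated* if $|\langle z_l,w\rangle|\ge2(H+L)$. The $h$-th local iterate is within $H$ of $a^hw$, and $a^h\ge1/2$. So for a saturated example, every $\psi(u_{l,h})$ is within $e^{-L}$ of $\mathbf 1\{\langle z_l,w\rangle<0\}$.

**Phase 1: the examples.** Draw independent standard Gaussian vectors $g,g'$ and set $v_i=(\langle z_i,g\rangle,\langle z_i,g'\rangle)$. Let $\kappa=\Delta^2/(20n^2)$, $J=\lceil320n/\kappa\rceil$, and $g_j=g\cos(\pi j/J)+g'\sin(\pi j/J)$ for $0\le j\le J$. Each of the following events fails with probability at most $1/40$:

1. $|\det(v_i,v_l)|\ge\kappa$ for all $i\ne l$.
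2. $\sum_i\|v_i\|^2\le80n$.
3. $\|g\|^2+\|g'\|^2\le80d$.
4. $|\langle z_i,g_j\rangle|\ge\Delta/(40n(J+1))$ for all $i,j$.

For the first event, the determinant is a standard Laplace variable times the area spanned by $z_i$ and $z_l$, which is at least $\Delta^2$. The next two follow from Markov's inequality. The last follows from the bound on the Gaussian density, since $\|z_i\|\ge\Delta$.

On these events, the sign of $\langle z_i,g_j\rangle$ changes exactly once as $j$ runs from $0$ to $J$. No two examples change sign at the same index, since the lines spanned by the $v_i$ make angles at least $\kappa/(80n)>\pi/J$.

The server broadcasts each $g_j$ multiplied by $80n(J+1)(H+L)/\Delta$, which saturates all examples. Consecutive observed values of $\Gamma$ then differ by $0$ or by some $\pm z_i$, up to error $\delta$. If $\delta\le\Delta/4$, keeping the differences of norm above $\Delta/2$ gives vectors $\hat z_i$ within $\delta$ of $\pm z_i$. Any three of them have third singular value at least $\Delta/2$.

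**Phase 2: the partition.** Fix $i\ne j$. Let $f_i,f_j$ be the basis dual to $\hat z_i,\hat z_j$ in their span. Both have norm at most $2/\Delta$.

Draw a standard Gaussian vector $\omega$ orthogonal to this span. With probability at least $1/2$, it satisfies $\|\omega\|\le2\sqrt d$ and $|\langle\hat z_l,\omega\rangle|\ge\Delta/(8n)$ for all $l\notin\{i,j\}$. The server redraws until this holds. With $\Lambda=2(H+L)+1$, it broadcasts
$$w_\pm=\frac{40n\Lambda}{\Delta^2}\,\omega\pm\Lambda f_j .$$
Then $\langle\hat z_i,w_\pm\rangle=0$ and $|\langle\hat z_l,w_\pm\rangle|\ge\Lambda$ for $l\ne i$. Only $l=j$ changes sign between the two queries. Let $\delta'=\delta\max\|w_\pm\|$. If $\delta'\le1$, all examples but $i$ are saturated, and $|\langle z_i,w_\pm\rangle|\le\delta'$.

Compare the margins of example $i$ with the sequences defined by $x_0^\pm=0$ and
$$x^\pm_{h+1}=ax_h^\pm+\frac{\gamma}{|I(i)|}\Big(\|z_i\|^2\psi(x^\pm_h)+c_\pm\Big),\qquad c_\pm=\sum_{l\in I(i)\setminus\{i\}}\langle z_i,z_l\rangle\mathbf 1\{\langle z_l,w_\pm\rangle<0\}.$$
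The update has derivative in $[1/4,1]$, so the true margins stay within $\delta'+He^{-L}$ of these sequences. There are two cases.

- If $j\notin I(i)$, then $c_+=c_-$ and the two sequences coincide.
- If $j\in I(i)$, then $|c_+-c_-|\ge\Delta$. By monotonicity, the sequences are ordered in the same way at every step. At $h=1$ they differ by at least $\gamma\Delta/n$ and lie in $[-1,1]$, where $|\psi'|\ge1/6$. The corresponding values of $\rho_i$ thus differ by at least $\mu=\gamma\Delta/(12nH)$.

The observed value of $\Gamma(w_+)-\Gamma(w_-)$ is within $\delta$ of $\pm z_j+(\rho_i(w_+)-\rho_i(w_-))z_i$. So the absolute value of its inner product with $f_i$ is $0$ in the first case and at least $\mu$ in the second, up to error
$$6\delta/\Delta+\delta'+He^{-L}.$$
This error is at most $Le^{-L}$ times a polynomial in the parameters. Choose $L=O(\log(ndH/(\gamma\Delta\epsilon)))$ so that it is below $\mu/2$ and $\delta\le\min(\epsilon,\Delta/4)$. Thresholding at $\mu/2$ then decides every pair correctly. The attack uses $J+1+n(n-1)=O(n^3/\Delta^2)$ rounds. ∎

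## D Technical Lemma on Poles

Write $\psi[E]$ for the rational function such that $\psi(u)=\psi[e^u]$.

**Lemma 5.** *Assume A1. Let $F\supset\mathbb R$ be a field, and let $X=(X_{ik})$ be $nK$ indeterminates. Set $E_{ik}=X_{ik}^L$ for an integer $L\ge1$. Set $E'_{jk}=c_{jk}X^{Q_{jk}}$, where $c_{jk}\in F\setminus\{0\}$ and the vectors $Q_{jk}\in\mathbb Z^{nK}$ are linearly independent. Let $z_i,z_j'\in F^d$ be nonzero, and suppose that*
$$\sum_{i=1}^nz_i\psi[E_i]^\top-\sum_{j=1}^nz'_j\psi[E'_j]^\top\in F^{d\times K}.$$
*Then, after relabelling, $z'_i=\epsilon_iz_i$ and $E'_{ik}=E_{ik}^{\epsilon_i}$ for some signs $\epsilon_i$. For the network, all signs are $+1$.*

*Proof.* Work with Laurent polynomials in $X$ over the algebraic closure of $F$. Up to a unit, a binomial $1+cX^Q$ is a product of distinct irreducible factors $X^{Q_0}-\zeta$, where $Q_0$ is the primitive integer vector along $Q$. Binomials with non-proportional exponents are therefore coprime. In particular, no pole cancels within either sum.

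For logistic regression, the first sum has simple poles along the factors of the $1+E_{i1}$. For the network, its $k$-th column has poles of order $3$ along the factors of $1+E_{ik}$, and of order $1$ along those of $1+E_{il}$ for $l\ne k$. The same holds for the second sum, with $E'$ in place of $E$.

The poles of highest order in column $k$ must agree. Grouping them by the direction of their exponent gives a bijection $j\mapsto i$ under which $1+E'_{jk}$ is a monomial times $1+E_{ik}$. Comparing the two terms of these binomials gives $E'_{jk}=E_{ik}^{\pm1}$.

*Logistic regression.* After relabelling, each $z_i\psi[E_i]-z_i'\psi[E_i^{\epsilon_i}]$ involves its own variable, so each is constant. Since $\psi[1/E]=1-\psi[E]$, we get $z'_i=\epsilon_iz_i$.

*Network.* For $k\neq l$, column $k$ of the first sum has a nonzero mixed derivative in $E_{ik}$ and $E_{il}$. These two variables must therefore occur in the same term of the second sum. So the bijection does not depend on $k$, and after relabelling $E'_{il}=E_{il}^{\epsilon_{il}}$.

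Write $\phi_l=(E_{il}-1)/(E_{il}+1)$. Since $\phi$ is odd and $\phi'$ is even, the $i$-th terms of column $k$ differ by
$$\frac{2b_kE_{ik}}{(1+E_{ik})^2}\Big(z_i-z'_i-\sum_lb_l\phi_l\,(z_i-\epsilon_{il}z'_i)\Big).$$
Different values of $i$ involve disjoint variables, so this difference is constant. It vanishes at $E_{ik}=0$, so it is zero. Finally, $1,\phi_1,\dots,\phi_K$ are linearly independent over $F$, which gives $z'_i=z_i$ and $\epsilon_{il}=1$ for all $l$. ∎
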